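# A SHORT PROOF OF SMYTHE'S STRONG LAW FOR UPPER LAYERS

Claude

*Autonomous unpublished manuscript*

Let $\{X_k\}$ be centered random variables, either independent with a common integrable tail bound or stationary and ergodic. Let $\{T_k\}$ be i.i.d. points of $R^d$, independent of $\{X_k\}$, and let $M_n$ be the maximum over upper layers $U$ of $\sum_{k\le n}X_k1_U(T_k)$. Smythe proved that $M_n/n\to0$ a.s. if the continuous part of the law of $T_1$ gives no mass to the boundary of any upper layer. We deduce this from the ordinary strong law by one diagonal selection, without using any uniform law of large numbers. In the stationary ergodic case the argument also identifies $\lim M_n/n$ for every law of $T_1$.

*AMS subject classifications.* Primary 60F15; secondary 62G05.

*Key words and phrases.* Upper layers, maxima of partial sums, monotone regression, bracketing, diagonal selection.

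## 0. Introduction

Let $X_1,X_2,\dots$ be random variables with mean zero on $(\Omega,P)$, and put $F(y)=\sup_kP\{|X_k|\ge y\}$. We assume one of the following:

(0.1) the $X_k$ are independent and $\int_0^\infty F(y)\,dy<\infty$;

(0.2) the sequence $\{X_k\}$ is stationary and ergodic.

Integration by parts shows that the tail condition in (0.1) is the one in Smythe (1980), namely $F(y)\to0$ and $\int_0^\infty y\,|dF(y)|<\infty$. In both cases $K=\sup_kE(X_k^+)$ is finite.

Let $T_1,T_2,\dots$ be i.i.d. random vectors in $R^d$ with law $\mu$, defined on a second space $(\tilde\Omega,\tilde P)$. We work on the product space, so the two sequences are independent. Write $\mu_c$ for the continuous part of $\mu$, that is, $\mu$ with its atoms removed, and order $R^d$ coordinatewise.

DEFINITION 0.1. A set $U\subset R^d$ is an *upper layer* if $s\in U$ and $s\le t$ imply $t\in U$. The class of upper layers is denoted by $\mathcal U$.

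For $B\subset R^d$ set

$$S_n(B)=\sum_{k=1}^nX_k1_B(T_k),\qquad S_n^+(B)=\sum_{k=1}^nX_k^+1_B(T_k),\qquad M_n=\max_{U\in\mathcal U}S_n(U).\tag{0.3}$$

The maximum is attained because $S_n$ takes at most $2^n$ values, and $M_n\ge S_n(\emptyset)=0$. The strong consistency of the least squares estimator in monotone regression leads one to ask when

$$\text{for a.e. }\tilde\omega,\qquad M_n/n\to0\quad\text{for a.e. }\omega.\tag{0.4}$$

Hanson, Pledger and Wright (1973) treated $d=1$ under (0.1). Wright (1979) proved (0.4) in any dimension under (0.1) when $\mu$ has no singular continuous part. Smythe (1980, Theorem 1.1) proved it under (0.1) or (0.2) when $\mu_c$ vanishes on the boundary of every upper layer. His proof truncates the $X_k$, rounds them to finitely many values, and applies Steele's (1978) theorem on empirical discrepancies to the subsequence belonging to each value. Steele's theorem in turn rests on the entropy method of Vapnik and Chervonenkis (1971). Later Wright (1981) characterized the laws $\mu$ for which the empirical discrepancy over lower layers tends to zero, and obtained (0.4) for these laws with independent $X_k$ under a first moment condition. (I rely on the published abstract of that paper and have not compared its proofs with those below.)

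Section 1 contains a complete proof of Smythe's theorem. The idea is that knowing which of finitely many test points lie in an upper layer decides the membership of every point outside an "undecided" set. As the test points run through a dense sequence containing the atoms of $\mu$, the undecided set shrinks to a null set.

The general devices involved are classical. Enclosing a set between two simpler ones is the bracketing method of Blum (1955) and DeHardt (1971). The use of compactness to make such approximations uniform is familiar from Wald (1949), Ranga Rao (1962), Billingsley and Topsøe (1967) and Gaenssler and Stute (1976). The diagonal selection is Helly's; see Brunk, Ewing and Utz (1956) for monotone functions of several variables. The saving here comes from building the brackets from the test points themselves and applying them directly to the weighted sums. This requires no truncation or rounding, no entropy estimate, no metric on sets, no reduction to a bounded region, and no separate limit theorem for the atomic part of $\mu$.

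The only limit theorem used in Section 1 is the scalar strong law:

(0.5) If $\{Y_k\}$ is independent with $\int_0^\infty\sup_kP\{|Y_k|\ge y\}\,dy<\infty$, or is stationary, ergodic and integrable, then $n^{-1}\sum_{k=1}^n(Y_k-EY_k)\to0$ a.s.

The first case is in Hall and Heyde (1980, Theorem 2.19), and the second is Birkhoff's theorem.

Sections 2 and 3 are complements and are not needed for the main proof. Section 2 derives Smythe's other theorem, on orthants under (0.1), by a standard counting argument. Section 3 computes $\lim M_n/n$ under (0.2) for arbitrary $\mu$.

## 1. A direct proof of (0.4)

THEOREM 1.1 (Smythe). *Let $\{X_k\}$ satisfy (0.1) or (0.2), and let $\{T_k\}$ be i.i.d. with law $\mu$ and independent of $\{X_k\}$. If $\mu_c(\partial U)=0$ for every upper layer $U$, then (0.4) holds.*

PROOF. For each fixed Borel set $B$, (0.5) applied to $X_k1_B(T_k)$ and to $X_k^+1_B(T_k)$ gives

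$$S_n(B)/n\to0,\qquad\limsup_nS_n^+(B)/n\le K\mu(B)\qquad\text{a.s.}\tag{1.1}$$

Indeed, under (0.1) the summands are independent and bounded in modulus by $|X_k|$. Under (0.2) they are stationary and ergodic, by the standard fact that the product of an ergodic shift and an i.i.d. shift is ergodic.

Let $q_1,q_2,\dots$ be a dense sequence in $R^d$ that includes every atom of $\mu$. For $U\in\mathcal U$ and $m\ge1$ define

$$A_m(U)=\bigcup_{j\le m,\ q_j\in U}\{t:t\ge q_j\},\qquad B_m(U)=\bigcup_{j\le m,\ q_j\notin U}\{t:t\le q_j\},$$

and let $G_m(U)$ be the set of points in neither. Since $U$ contains $A_m(U)$ and misses $B_m(U)$,

$$S_n(U)\le S_n(A_m(U))+S_n^+(G_m(U)).\tag{1.2}$$

The Borel sets $A_m(U)$ and $G_m(U)$ depend on $U$ only through $U\cap\{q_1,\dots,q_m\}$, so there are countably many of them in all. Discard one null set so that (1.1) holds for all of them, and fix any remaining outcome $(\omega,\tilde\omega)$.

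Choose $U_n\in\mathcal U$ with $S_n(U_n)=M_n$, and a subsequence along which $M_n/n$ tends to its upper limit. By diagonal selection, thin the subsequence so that $1_{U_n}(q_j)$ is eventually constant for each $j$. Let $U$ be the set of points that lie in $U_n$ for all large $n$ in this subsequence. Then $U$ is an upper layer, and for each $m$ we eventually have $A_m(U_n)=A_m(U)$ and $G_m(U_n)=G_m(U)$. Applying (1.2) to $U_n$ and then (1.1), we get $\limsup_nM_n/n\le K\mu(G_m(U))$ for every $m$. The sets $G_m(U)$ decrease to a Borel set $G(U)$, so

$$\limsup_nM_n/n\le K\mu(G(U)).\tag{1.3}$$

An interior point of $U$ lies above some $q_j\in U$, by density. Likewise an interior point of the complement lies below some $q_j\notin U$. Hence $G(U)\subset\partial U$. Moreover $G(U)$ contains no $q_j$, since $q_j\in A_j(U)\cup B_j(U)$, and so it contains no atom. Therefore

$$\mu(G(U))=\mu_c(G(U))\le\mu_c(\partial U)=0.$$

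Thus $M_n/n\to0$ outside a null set of the product space, and Fubini's theorem gives (0.4). ∎

The limiting layer $U$ depends on the outcome and need not be a Borel set. This causes no difficulty, because (1.1) is used only for the countable family fixed in advance. Applying the theorem also to $\{-X_k\}$ gives $\max_{U\in\mathcal U}|S_n(U)|/n\to0$ a.s.

## 2. Orthants and nonrandom points

In this section the $T_k$ are replaced by arbitrary fixed points $t_k$, and the upper layers by the orthants $\{t:t\ge x\}$. The following is Theorem 2.1 of Smythe (1980). The proof is the usual count of traces, as in Vapnik and Chervonenkis (1971).

THEOREM 2.1 (Smythe). *Under (0.1), for any sequence $\{t_k\}$ in $R^d$,*

$$\frac1n\max_{x\in R^d}\Big|\sum_{k\le n,\ t_k\ge x}X_k\Big|\to0\quad\text{a.s.}$$

PROOF. Fix $N>0$ and let $Y_k=X_k1_{\{|X_k|\le N\}}-E(X_k1_{\{|X_k|\le N\}})$. These variables are independent and centered, and each lies in an interval of length $2N$. By Hoeffding's (1963) inequality, for $I\subset\{1,\dots,n\}$ and $\varepsilon>0$,

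$$P\Big\{\Big|\sum_{k\in I}Y_k\Big|\ge\varepsilon n\Big\}\le2e^{-\varepsilon^2n/(2N^2)}.$$

A threshold on one coordinate selects one of at most $n+1$ sets of indices, so there are at most $(n+1)^d$ sets $I=\{k\le n:t_k\ge x\}$. The Borel–Cantelli lemma now gives the assertion with $Y_k$ in place of $X_k$.

Put $W_k=|X_k|1_{\{|X_k|>N\}}$. Since $EX_k=0$, we have $|X_k-Y_k|\le W_k+EW_k$. By (0.5), almost surely

$$\limsup_n\frac1n\sum_{k=1}^n|X_k-Y_k|\le2\sup_kEW_k\le2NF(N)+2\int_N^\infty F(y)\,dy.$$

The right side tends to zero as $N\to\infty$, because $F$ is nonincreasing and integrable. ∎

## 3. The limit for arbitrary $\mu$

We return to upper layers and i.i.d. points. Smythe (1980, Section 3) observed that in the stationary case $M_n/n$ converges by the subadditive ergodic theorem, and asked what values the limit can take. For upper layers the argument of Section 1 yields a formula.

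Call a Borel set $H$ an *essential antichain* if

$$(\mu\times\mu)\{(s,t)\in H\times H:s\le t\}=0,$$

and let $w(\mu)$ be the supremum of $\mu(H)$ over all such sets.

THEOREM 3.1. *Let $\{X_k\}$ satisfy (0.2), and let $\{T_k\}$ be i.i.d. with an arbitrary law $\mu$ on $R^d$ and independent of $\{X_k\}$. Then*

$$M_n/n\to w(\mu)E(X_1^+)\quad\text{a.s.}$$

PROOF. The derivation of (1.3) used no hypothesis on $\mu$, and here $K=E(X_1^+)$. Let $D_i$ consist of the rationals and the atoms of the $i$th marginal of $\mu$, and let $\{q_j\}$ enumerate $D_1\times\dots\times D_d$. For the upper bound it suffices to show that each $G(U)$ is an essential antichain.

Suppose that $s\le t$ both lie in $G(U)$. No $q_j$ satisfies $s\le q_j\le t$, for $q_j\in U$ would put $t$ in $A_j(U)$, and $q_j\notin U$ would put $s$ in $B_j(U)$. So some interval $[s_i,t_i]$ misses $D_i$, which means that $s_i=t_i\notin D_i$. For fixed $s$, the points $t$ with this property form a $\mu$-null set. By Fubini's theorem $G(U)$ is an essential antichain.

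For the lower bound, let $H$ be an essential antichain and define the Borel upper layer

$$A=\big\{t:\mu\{s\in H:s\le t\}>0\big\}.$$

Fubini's theorem gives

$$\mu(A\cap H)=0,\qquad(\mu\times\mu)\{(s,t):s\in H,\ t\notin A,\ s\le t\}=0.$$

Hence, almost surely, no $T_k$ lies in $A\cap H$, and $T_l\in A$ whenever $T_l\ge T_k\in H$ with $l\ne k$. Let $I_n=\{k\le n:T_k\in H,\ X_k>0\}$, and consider the upper layer

$$V_n=A\cup\bigcup_{k\in I_n}\{t:t\ge T_k\}.$$

The set $\{l\le n:T_l\in V_n\}$ is then the disjoint union of $\{l\le n:T_l\in A\}$ and $I_n$. Therefore $M_n\ge S_n(A)+S_n^+(H)$, and (0.5) gives $\liminf_nM_n/n\ge\mu(H)E(X_1^+)$ a.s. Now let $\mu(H)\to w(\mu)$ along a sequence. ∎

For example, let $d=2$, and let $\mu$ spread mass $p$ uniformly on a segment of the line $y=-x$ and put the remaining mass at one point. Then $w(\mu)=p$, so every value in $[0,E(X_1^+)]$ occurs as a limit. Theorem 3.1 also shows that, under (0.2) with $X_1$ not a.s. zero, (0.4) holds exactly when $w(\mu)=0$. This should be compared with the earlier criterion of Wright (1981) for the empirical discrepancy.
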